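# Re-Weighting for Any Cost: Minimax Rates and Mini-Batch Bias in Unbalanced Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced entropic optimal transport (OT) describes the creation and loss of mass through two re-weighting functions. Klein, Uscidda, Theis and Cuturi estimate them by the marginal weights of a discrete coupling, and prove consistency for continuous costs on compact sets. We determine the minimax rate of this problem over all nonnegative measurable costs and all probability spaces. For regularization $\varepsilon$ and marginal penalties $\lambda_1,\lambda_2$, the mean absolute error of their estimator is at most
$$4\,n^{-\min\{1/2,\ \varepsilon/(\varepsilon+\lambda_1+\lambda_2)\}}.$$
No estimator improves on this by more than a universal factor, even for the squared Euclidean cost on the line. The worst-case mini-batch bias has exact order $n^{-\varepsilon/(\varepsilon+\lambda_1+\lambda_2)}$, and a central limit theorem holds for every cost if and only if $\lambda_1+\lambda_2\le\varepsilon$. For (fused) Gromov-Wasserstein problems, we remove the kernel assumption from the re-balancing result and prove consistency up to the choice of a solution.

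## 1 Introduction

**Re-Weighting Functions in Unbalanced OT.** Between two measurements of a cell population, some cells divide and others die. Unbalanced OT accounts for this by letting the coupling have marginals $\eta\cdot\mu$ and $\xi\cdot\nu$ in place of the data distributions $\mu$ and $\nu$. The U-GENOT method of Klein et al. [1] learns $\eta$ and $\xi$ from mini-batches. It rests on two results. An unbalanced coupling solves a balanced problem between its own marginals [1, Prop. 3.1]. In the linear case, the rescaled marginal weights of the discrete coupling converge almost surely to $\eta$ and $\xi$ [1, Prop. 3.2].

**Current Limitations of the Theory.** The second result gives no rate. Andrade, Peyré and Poon [2] have since proved finite-sample bounds for the coupling. These assume a Lipschitz cost on compact sets, and rely on a strong convexity modulus that is exponentially small in $\|c\|_\infty/\varepsilon$. Since U-GENOT is meant to accept arbitrary costs, four questions remain:

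- **Q1**: Is there a guarantee that involves neither the cost nor the data distributions?
- **Q2**: What is the best possible guarantee of this kind?
- **Q3**: How much bias does a fixed batch size leave after training?
- **Q4**: What remains true for quadratic and fused problems?

**Contributions.**

- We bound the error by a quantity that depends only on $n$ and the unbalancedness parameters, and prove a matching minimax lower bound (**Q1**, **Q2**). We also identify the error on each instance, and extend [1, Prop. 3.2] to all nonnegative measurable costs.
- We find the exact worst-case order of the mini-batch bias, and the exact range of parameters in which a central limit theorem always holds (**Q3**).
- We prove re-balancing for arbitrary distortions. We show that quadratic re-weightings approach the set of solutions, and that they can fail to converge (**Q4**).

## 2 Background

**Notations.** Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be probability spaces. Put $\phi(t)=t\log t-t+1$ and $\mathrm{KL}(\alpha|\beta)=\int\phi(d\alpha/d\beta)\,d\beta$, with value $+\infty$ unless $\alpha\ll\beta$. The norm of a signed measure is $\|\alpha\|=\sup_{|w|\le1}\int w\,d\alpha$. For $\varepsilon,\lambda_1,\lambda_2\in(0,\infty)$, set
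$$\rho_i=\frac{\lambda_i}{\varepsilon},\qquad \tau_i=\frac{\rho_i}{1+\rho_i},\qquad R=1+\rho_1+\rho_2,\qquad \kappa=\min\Big\{\frac12,\frac1R\Big\}.$$
The $\tau_i$ are the unbalancedness parameters of [1], and they determine $R$.

**Linear Unbalanced OT.** A *cost* is any measurable $c:\mathcal X\times\mathcal Y\to[0,\infty]$. We write $k=e^{-c/\varepsilon}$. The problem
$$\min_{\pi\ge0}\ \int c\,d\pi+\varepsilon\mathrm{KL}(\pi|\mu\otimes\nu)+\lambda_1\mathrm{KL}(\pi_1|\mu)+\lambda_2\mathrm{KL}(\pi_2|\nu)\tag{ULEOT}$$
has a unique solution $\pi=h\cdot(\mu\otimes\nu)$ (Lemma B.1). Its re-weighting functions are $\eta(x)=\int h(x,y)\,d\nu(y)$ and $\xi(y)=\int h(x,y)\,d\mu(x)$.

**Quadratic and Fused Unbalanced OT.** Let $D\ge0$ be a symmetric measurable kernel on $\mathcal X\times\mathcal Y$, and let $\mathrm{KL}^\otimes(\alpha|\beta)=\mathrm{KL}(\alpha\otimes\alpha|\beta\otimes\beta)$. The quadratic problem is
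$$\min_{\pi\ge0}\ F(\pi):=\int D\,d\pi^{\otimes2}+\varepsilon\mathrm{KL}^\otimes(\pi|\mu\otimes\nu)+\lambda_1\mathrm{KL}^\otimes(\pi_1|\mu)+\lambda_2\mathrm{KL}^\otimes(\pi_2|\nu).\tag{UQEOT}$$
Gromov-Wasserstein corresponds to $D=|c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')|^2$. The fused problem adds a symmetrized feature cost to $D$.

**Discrete Couplings.** Let $X_1,X_2,\dots\sim\mu$ and $Y_1,Y_2,\dots\sim\nu$ be independent. The solution between the empirical measures $\mu_n,\nu_n$ is $\hat\pi_n=\sum_{i,j\le n}\mathbf P_{ij}\delta_{(X_i,Y_j)}$, with mass split equally among repeated points. With $\mathbf a=\mathbf P\mathbf 1_n$ and $\mathbf b=\mathbf P^\top\mathbf 1_n$, the estimation error is
$$Z_n=\frac1n\sum_{i}|na_i-\eta(X_i)|+\frac1n\sum_j|nb_j-\xi(Y_j)|.$$

## 3 Estimating the Re-Weighting Functions

We study the estimation error in §3.1 and the bias in §3.2, both for (ULEOT). We turn to (UQEOT) in §3.3. All proofs are in App. B.

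### 3.1 One Rate for All Costs

Let $\mathcal C$ be the class of instances in which $c(x,y)=|x-y|^2$ and $\mu,\nu$ are finitely supported on $\mathbb R$.

**Theorem 3.1 (Minimax estimation of the re-weightings).** *Fix $\varepsilon,\lambda_1,\lambda_2>0$.*

1. *(Upper bound) For all $\mu,\nu$, every cost and every $n\ge1$,*
$$\mathbb EZ_n\le4n^{-\kappa},\qquad \mathbb E\sum_{i,j}\Big|\mathbf P_{ij}-\frac{h(X_i,Y_j)}{n^2}\Big|\le8R\,n^{-\kappa}.$$
2. *(Lower bound) For every $n\ge1$ and all estimators $\tilde\eta_1,\dots,\tilde\eta_n$ built from the two samples,*
$$\sup_{\mathcal C}\ \mathbb E\,\frac1n\sum_i|\tilde\eta_i-\eta(X_i)|\ge\frac1{25}\,n^{-\kappa}.$$
3. *(Pointwise convergence) For all $\mu,\nu$, every cost and every fixed $i$, almost surely $na_i\to\eta(X_i)$ and $nb_i\to\xi(Y_i)$.*

When $\tau_1=\tau_2=\tau$, the exponent is $\min\{\frac12,\frac{1-\tau}{1+\tau}\}$, with a transition at $\tau=1/3$. For fixed $\tau$, the bound is uniform in $\varepsilon$.

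**Why Does the Cost Drop Out?** The optimality equations force $\|h\|_{L^{R/(R-1)}}\le1$, whatever the cost. A comparison principle then bounds $Z_n$ by the error of plain Monte Carlo integration of $h$. The mean of that error is
$$\Delta_n=\mathbb E\Big|\frac1n\sum_jh(X_1,Y_j)-\eta(X_1)\Big|+\mathbb E\Big|\frac1n\sum_ih(X_i,Y_1)-\xi(Y_1)\Big|.$$
This reduction is tight on every instance.

**Proposition 3.2 (Error on a given instance).** *We always have $\Delta_n/(4R)\le\mathbb EZ_n\le\Delta_n$. Moreover, $\mathbb EZ_n=O(n^{-1/2})$ if and only if*
$$V:=\int\sqrt{\mathrm{Var}_\nu\, h(x,\cdot)}\,d\mu(x)+\int\sqrt{\mathrm{Var}_\mu\, h(\cdot,y)}\,d\nu(y)<\infty,$$
*and in that case $\mathbb EZ_n\le V/\sqrt n$.*

For regular costs and fixed $\lambda_i$, this removes the exponential dependence on $1/\varepsilon$.

**Corollary 3.3 (Regular costs).** *Let $c$ be bounded, and put $K=\exp(\|c\|_\infty/\min_i\lambda_i)$. Suppose $\mathcal X$ has a measurable partition into $N$ cells such that $\sup_y|c(x,y)-c(x',y)|\le\varepsilon$ whenever $x,x'$ share a cell. Then, with probability at least $1-\delta$,*
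$$Z_n\le K\,\frac{2e\sqrt N+3\sqrt{\log(1/\delta)}}{\sqrt n}.$$

For a Lipschitz cost on a bounded set $\mathcal X\subset\mathbb R^d$, one can take $N=O(\varepsilon^{-d})$ as $\varepsilon\to0$.

### 3.2 Mini-Batch Bias and Fluctuations

**What the Network Learns.** U-GENOT fits its re-weighting network to $na_i$ by least squares. Its target is therefore $\bar\eta_n(x)=\mathbb E[na_1|X_1=x]$, the first marginal density of $\bar\pi_n=\mathbb E\hat\pi_n$. Define
$$\Gamma_n=\int\Big[\min\Big\{1,\frac{h}{n\eta}\Big\}+\min\Big\{1,\frac h{n\xi}\Big\}\Big]d\pi .$$

**Theorem 3.4 (Exact order of the bias).** *For all $\mu,\nu$, every cost and every $n\ge1$,*
$$\|\bar\eta_n-\eta\|_{L^1(\mu)}\le\|\bar\pi_n-\pi\|\le72R^3\,\Gamma_n\le144R^3\,n^{-1/R}.$$
*Conversely, $\sup_{\mathcal C}\|\bar\eta_n-\eta\|_{L^1(\mu)}\ge(2^{-1/R}-\frac12)\,n^{-1/R}$.*

For $R<2$, the bias is thus of smaller order than $n^{-1/2}$, uniformly over all costs. It is $O(1/n)$ whenever $\int(h/\eta+h/\xi)\,d\pi<\infty$.

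To describe the fluctuations, let $T_1,T_2$ denote the conditional expectations given $x$ and given $y$ under the normalized coupling. For bounded measurable $w$, let $(f,g)$ be the bounded solution of
$$f=\tau_1T_1(w-g),\qquad g=\tau_2T_2(w-f).\tag{1}$$

**Theorem 3.5 (Threshold for the central limit theorem).** *If $\lambda_1+\lambda_2\le\varepsilon$, then for all $\mu,\nu$, every cost and every bounded measurable $w$,*
$$\sqrt n\int w\,d(\hat\pi_n-\pi)\ \Rightarrow\ \mathcal N\big(0,\ \tau_1^{-2}\mathrm{Var}_\mu(\eta f)+\tau_2^{-2}\mathrm{Var}_\nu(\xi g)\big).$$
*If $\lambda_1+\lambda_2>\varepsilon$, there is an instance on which the left side, for $w=1$, tends to $-\infty$ in probability.*

### 3.3 Extension to the Quadratic and Fused Settings

**Re-Balancing without Kernel Assumptions.** The quadratic part of [1, Prop. 3.1] requires conditionally definite costs. An elementary argument shows that this is unnecessary.

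**Proposition 3.6 (Re-balancing for any distortion).** *Let $\pi$ solve (UQEOT), with mass $m>0$ and marginals $\tilde\mu,\tilde\nu$. Then $\tilde\mu\ll\mu$, $\tilde\nu\ll\nu$, and $\pi$ minimizes*
$$\gamma\mapsto\int D\,d\gamma^{\otimes2}+2m\varepsilon\,\mathrm{KL}(\gamma|\tilde\mu\otimes\tilde\nu)$$
*over the couplings of $\tilde\mu$ and $\tilde\nu$.*

The regularization is printed as $m\varepsilon$ in [1]. With the objectives as defined there, tensorizing the KL produces the factor $2$.

**Estimating Quadratic Re-Weightings.** In [1], the weights $na_i,nb_j$ are also used for (UQEOT), without a guarantee. Let $\mathcal S$ be the set of population solutions. Write $\eta_\pi,\xi_\pi$ for the re-weightings of $\pi\in\mathcal S$.

**Theorem 3.7 (Consistency up to the choice of a solution).** *Let $\mathcal X,\mathcal Y$ be compact metric spaces and let $D$ be continuous. Almost surely, for every choice of empirical global minimizers,*
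$$\inf_{\pi\in\mathcal S}\Big(\max_{i\le n}|na_i-\eta_\pi(X_i)|+\max_{j\le n}|nb_j-\xi_\pi(Y_j)|\Big)\to0.$$
*The infimum is necessary: there is an instance with squared Euclidean $c_{\mathcal X},c_{\mathcal Y}$ on which $na_1$ almost surely has no limit.*

## 4 Related Work and Discussions

**Statistics of Entropic OT.** In the balanced case with bounded costs, Rigollet and Stromme [3] obtain dimension-free rates with constants exponential in $1/\varepsilon$, and González-Sanz and Hundrieser [4] obtain limit laws. Polynomial constants are available under geometric assumptions [5, 6]. The covering argument in Corollary 3.3 follows Stromme [5].

In the unbalanced case, Séjourné et al. [7] prove the stability result used in [1]. The closest work to ours is [2]. It covers more marginal divergences than we do, and controls the coupling against bounded test functions. For KL penalties and independent samples, Theorem 3.1 controls the full $\ell^1$ error, needs no compactness, continuity or boundedness, and comes with a matching lower bound. Ponnoprat et al. [8] give minimax rates for growth factors in a different problem, namely unregularized unbalanced OT with quadratic cost.

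**Mini-Batches and Quadratic Problems.** Expected batch couplings are studied by Fatras et al. [9] in the unbalanced case, and by Boïté et al. [10] for balanced unregularized OT. Problem (UQEOT) and its linearization come from Séjourné et al. [11]. Sample complexity and limit laws for balanced entropic Gromov-Wasserstein values appear in [12, 13].

**Origin of the Tools.** The scaling form of the solution, and the sup-norm contraction used in B.5, go back to Chizat et al. [14]. Lemma B.3 is an instance of the link between order preservation and $L^1$ contraction [15]. Principles of this type were developed for OT by Jacobs et al. [16] and by Léger and Sylvestre [17]. Inequality (5) is of von Bahr–Esseen type [18]. The lower bounds use the methods of Assouad and Le Cam, and the example in Theorem 3.7 is the Curie–Weiss model. To our knowledge, the combination of comparison with cost-free moment bounds is new, as are the resulting sharp rates.

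**Conclusion.** Relaxing both marginals makes the re-weighting functions learnable uniformly over all costs. The parameters $\tau_1,\tau_2$ alone determine the minimax rate, and the estimator used by U-GENOT attains it.

# Appendix

## A Limitations

- Both marginals must be relaxed, with KL penalties. The exponent $\kappa$ is small when some $\tau_i$ is near $1$. This is unavoidable in the worst case, and Proposition 3.2 is then the more informative bound.
- Theorem 3.7 concerns global minimizers and gives no rate.
- We analyze the targets given to the networks. Approximation and optimization errors are not treated.

## B Propositions and Proofs

### B.1 Three Lemmas

For a probability measure $P$ on $\mathcal X\times\mathcal Y$, let
$$S(P)=\mathrm{KL}(P|\mu\otimes\nu)+\rho_1\mathrm{KL}(P_1|\mu)+\rho_2\mathrm{KL}(P_2|\nu).$$
The objective of (ULEOT) at $mP$ equals
$$m\Big(\int c\,dP+\varepsilon S(P)\Big)+\varepsilon R\,\phi(m).\tag{2}$$
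At the optimum, $P$ minimizes the bracket and $m=\exp(-\min/(\varepsilon R))$. In particular, multiplying $k$ by $\gamma>0$ multiplies the solution by $\gamma^{1/R}$.

**Lemma B.1 (Optimality).** *Let $c$ be measurable and bounded below. Then (ULEOT) has a unique solution. Almost everywhere, $h=0$ on $\{k=0\}$, while on $\{k>0\}$ we have $\eta(x),\xi(y)>0$ and*
$$h(x,y)=k(x,y)\,\eta(x)^{-\rho_1}\xi(y)^{-\rho_2}.\tag{3}$$

*Proof.* By scaling, assume $c\ge0$. As a function of $h\in L^1_+$, the objective is strictly convex, lower semicontinuous and finite at $0$. Its sublevel sets are uniformly integrable, hence weakly compact. This gives existence and uniqueness. Finiteness forces $h=0$ on $\{c=\infty\}$.

Suppose $A=\{h=0,\ c\le M\}$ has positive measure. Replace $h$ by $(1-t)h+t1_A$. The entropy on $A$ changes by a positive multiple of $t\log t-t$. By convexity, all other terms increase by at most $O(t)$. For small $t$ this contradicts optimality. So $h$, and therefore $\eta$ and $\xi$, are positive a.e. on $\{k>0\}$.

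Let $w$ be bounded and supported in $\{c+|\log h|+|\log\eta|+|\log\xi|\le M\}$. Differentiating along $h(1+tw)$ gives
$$\int w\,(c/\varepsilon+\log h+\rho_1\log\eta+\rho_2\log\xi)\,d\pi=0.$$
Since $w$ and $M$ are arbitrary, (3) follows. ∎

**Lemma B.2 (Cost-free moments).** *For $c\ge0$,*
$$\int h^{R/(R-1)}d(\mu\otimes\nu)\le1,\qquad\int(h/\eta)^{1/R}d\pi\le1,\qquad\int(h/\xi)^{1/R}d\pi\le1.$$
*In particular, $\pi$ has mass at most $1$.*

*Proof.* We have $\int\eta^{-1}d\pi=\mu(\eta>0)\le1$, and likewise for $\xi$. Since $k\le1$, (3) gives, $\pi$-a.e.,
$$h^{\frac1{R-1}}\le\eta^{-\frac{\rho_1}{R-1}}\xi^{-\frac{\rho_2}{R-1}},\qquad (h/\eta)^{\frac1R}\le\eta^{-\frac{1+\rho_1}R}\xi^{-\frac{\rho_2}R}.$$
In each product the exponents sum to $-1$. Integrate against $\pi$ and apply Hölder's inequality. The third bound is symmetric. ∎

Now let $(k_{ij})$ be a finite nonnegative matrix. Call a pair $(a,b)$ of nonnegative vectors *admissible* if $a_ib_j>0$ whenever $k_{ij}>0$. Set $M_{ij}=k_{ij}a_i^{-\rho_1}b_j^{-\rho_2}$, with $M_{ij}=0$ if $k_{ij}=0$. The *defects* of the pair are
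$$\alpha_i=\sum_jM_{ij}-a_i,\qquad\beta_j=\sum_iM_{ij}-b_j.$$

**Lemma B.3 (Comparison).** *Any two admissible pairs satisfy*
$$\sum_i(a_i'-a_i)_++\sum_j(b_j-b_j')_+\le\sum_i(\alpha_i-\alpha_i')_++\sum_j(\beta'_j-\beta_j)_+.$$
*Consequently, $\|a-a'\|_1+\|b-b'\|_1\le\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1$.*

*Proof.* Let $I=\{i:a_i'>a_i\}$ and $J=\{j:b_j'<b_j\}$. The left side equals
$$\sum_{i,j}(M'_{ij}-M_{ij})\big(1_I(i)-1_J(j)\big)+\sum_{i\in I}(\alpha_i-\alpha_i')+\sum_{j\in J}(\beta_j'-\beta_j).$$
If $i\in I$ and $j\notin J$, then $M'_{ij}\le M_{ij}$. If $i\notin I$ and $j\in J$, then $M'_{ij}\ge M_{ij}$. The double sum is therefore nonpositive. For the second claim, exchange the two pairs and add. ∎

### B.2 Proofs of the Upper Bounds of §3.1

We allow $n$ source points and $n'$ target points. Write $\eta_i,\xi_j,h_{ij},k_{ij}$ for the population functions evaluated at the samples. Put $\hat\eta_i=na_i$, $\hat\xi_j=n'b_j$ and $\hat h_{ij}=nn'\mathbf P_{ij}$. Brackets $\langle\cdot\rangle$ denote the average over all indices present. Let
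$$r_i=\frac1{n'}\sum_jh_{ij}-\eta_i,\qquad r'_j=\frac1n\sum_ih_{ij}-\xi_j.$$
Each $(X_i,Y_j)$ has law $\mu\otimes\nu$, so almost surely Lemma B.1 holds at every sampled pair. It also applies to the empirical problem.

**Proof of Theorem 3.1, points 1 and 3.**

**Step 1: Reduction to Monte Carlo.** Use the matrix $n^{-1-\rho_1}n'^{-1-\rho_2}k_{ij}$ in Lemma B.3. By (3), the pair $(\mathbf a,\mathbf b)$ has zero defects. The pair $(\eta_i/n,\xi_j/n')$ is admissible, with defects $(r_i/n,r_j'/n')$. Hence
$$\langle|\hat\eta-\eta|\rangle+\langle|\hat\xi-\xi|\rangle\le\langle|r|\rangle+\langle|r'|\rangle.\tag{4}$$

**Step 2: The rate.** The map $\psi\mapsto\int\psi\,d(\nu_{n'}-\nu)$, from functions to random variables, has norm at most $2$ on $L^1$ and at most $n'^{-1/2}$ on $L^2$. By the Riesz–Thorin theorem, for $1\le p\le2$,
$$\mathbb E\Big|\int\psi\,d(\nu_{n'}-\nu)\Big|\le2\,n'^{-(1-1/p)}\|\psi\|_{L^p(\nu)}.\tag{5}$$
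Take $p=\min\{2,R/(R-1)\}$, so that $1-1/p=\kappa$. By Lemma B.2, $\int\|h(x,\cdot)\|_p\,d\mu(x)\le\|h\|_p\le1$. Applying (5) conditionally on $X_i$ gives $\mathbb E|r_i|\le2n'^{-\kappa}$. The columns are symmetric, so
$$\mathbb E\langle|\hat\eta-\eta|\rangle+\mathbb E\langle|\hat\xi-\xi|\rangle\le2n^{-\kappa}+2n'^{-\kappa}.\tag{6}$$

**Step 3: The coupling.** Let $n'=n$. Where $k_{ij}>0$, (3) gives
$$(\hat h-h)_+\le\hat h\log_+(\hat h/h)\le\hat h\big(\rho_1\log_+(\eta/\hat\eta)+\rho_2\log_+(\xi/\hat\xi)\big).$$
Average, and use $\hat\eta\log_+(\eta/\hat\eta)\le|\eta-\hat\eta|$ and its analogue for $\xi$. This gives $\langle(\hat h-h)_+\rangle\le(R-1)Z_n$. Also $\mathbb E\langle h-\hat h\rangle=\mathbb E\langle\eta-\hat\eta\rangle\le\mathbb EZ_n$. Since $|z|=2z_+-z$,
$$\mathbb E\langle|\hat h-h|\rangle\le(2R-1)\,\mathbb EZ_n.\tag{7}$$
Together with (6), this proves point 1.

**Step 4: Monotonicity in the sample sizes.** Multiply $(\mathbf a,\mathbf b)$ by $(n^{1+\rho_1}n'^{1+\rho_2})^{1/R}$. The resulting pair has zero defects for the unscaled matrix $(k_{ij})$. Its first vector is
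$$A_i(n,n')=n^{-\rho_2/R}\,n'^{(1+\rho_2)/R}\,\hat\eta_i^{\,n,n'}.$$
Deleting columns from such a pair leaves defects $\alpha\le0$ and $\beta=0$. Deleting rows leaves $\alpha=0$ and $\beta\le0$. Compare each with the exact solution of the smaller problem, using the one-sided inequality of Lemma B.3. This shows that $A_i(n,n')$ is nondecreasing in $n'$ and nonincreasing in $n\ge i$.

**Step 5: Almost sure convergence.** Fix $q>1$ and let $n_l=\lceil q^l\rceil$. For $i\le n_l\le n\le n_{l+1}$, Step 4 gives
$$\frac{n_l}{n_{l+1}}\,\hat\eta_i^{\,n_{l+1},n_l}\le\hat\eta_i^{\,n,n}\le\frac{n_{l+1}}{n_l}\,\hat\eta_i^{\,n_l,n_{l+1}}.$$
By exchangeability and (6), the mean absolute errors of $\hat\eta_i^{\,n_{l+1},n_l}$ and $\hat\eta_i^{\,n_l,n_{l+1}}$ are summable in $l$. Both therefore converge to $\eta_i$ almost surely. So all limit points of $\hat\eta_i^{\,n,n}$ lie in $[\eta_i/q,\,q\eta_i]$. Let $q\downarrow1$ along a sequence. The argument for $\xi$ is the same. ∎

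**Proof of Proposition 3.2.** Inequality (4) gives $\mathbb EZ_n\le\Delta_n$. We also have the identity
$$\hat\eta_i-\eta_i=\frac1n\sum_j(\hat h_{ij}-h_{ij})+r_i\tag{8}$$
and its column analogue. With (7), they give $\Delta_n\le\mathbb EZ_n+2\mathbb E\langle|\hat h-h|\rangle\le4R\,\mathbb EZ_n$.

Cauchy–Schwarz gives $\sqrt n\Delta_n\le V$. For the converse, the Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum_j\zeta_j|\ge c_0\,\mathbb E(\sum_j\zeta_j^2)^{1/2}$ for independent centered integrable $\zeta_j$, with $c_0>0$ universal. Apply it conditionally on $X_1$, and then conditionally on $Y_1$. The strong law and Fatou's lemma give $\liminf\sqrt n\Delta_n\ge c_0V$, also when $V=\infty$. ∎

**Proof of Corollary 3.3.** Integrating (3) gives
$$\eta(x)^{1+\rho_1}=\int k(x,y)\,\xi(y)^{-\rho_2}d\nu(y).\tag{9}$$
Hence $\eta(x)\le K\eta(x')$. Since $\int\eta\,d\mu\le1$, we get $\eta\le K$. The same bound holds for $\xi$, $\hat\eta$ and $\hat\xi$.

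If $x,x'$ lie in the same cell $A$, then (3) and (9) give $h(x,y)\le e^2h(x',y)$. Integrating over $x'\in A$ gives $h(x,y)\le e^2K/\mu(A)$. Since $\pi(A\times\mathcal Y)\le K\mu(A)$, it follows that $\|h\|_2^2\le e^2K^2N$. Proposition 3.2 then gives $\mathbb EZ_n\le2eK\sqrt{N/n}$.

Now replace $X_1$ by another point, and delete row 1 from both empirical solutions. Each resulting pair has zero row defects, and column defects of $\ell^1$ norm at most $K/n$. By Lemma B.3, the terms of $Z_n$ other than the first change by at most $2K/n$ in total. The first term lies in $[0,K/n]$. By symmetry, $Z_n$ has bounded differences $3K/n$ in each of its $2n$ arguments. McDiarmid's inequality concludes. ∎

### B.3 Proof of the Lower Bound of §3.1

**Step 1: A diagonal model.** Let $\mu=(p_l)$ and $\nu=(q_l)$ live on a common countable set of sites. Let $c=0$ on the diagonal and $c=\infty$ elsewhere. By (3), the solution has diagonal masses
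$$\pi_{ll}=p_l^{\theta_1}q_l^{\theta_2},\qquad\theta_i=\frac{1+\rho_i}R\in(0,1),\qquad\theta_1+\theta_2=1+\frac1R.\tag{10}$$

With finitely many sites, this model is a limit of instances in $\mathcal C$. Place site $l$ at $Ll\in\mathbb R$ and let $L\to\infty$. The objectives are continuous and increase to the diagonal objective. Their minimizers stay in a compact set, because the value at $0$ is $\varepsilon R$. Every cluster point therefore minimizes the diagonal objective, so the minimizers converge to (10). The next two steps involve finitely many instances for each $n$, so we may work in the diagonal model.

**Step 2: The rate $n^{-1/R}$.** Take $N=2n$ pairs of sites, and let $\mu$ be uniform on all $2N$ sites. Select one site in each pair by independent fair coins, and let $\nu$ be uniform on the selected sites. By (10), $\eta=2^{\rho_2/R}N^{-1/R}$ at selected sites and $\eta=0$ elsewhere.

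With probability $(1-1/N)^n\ge1/2$, no $Y_j$ falls in the pair containing $X_i$. Given such data, the coin of that pair is still fair. Any estimate of $\eta(X_i)$ then has conditional mean error at least $\frac12N^{-1/R}$. The Bayes risk is thus at least $\frac14(2n)^{-1/R}\ge\frac18n^{-1/R}$. This settles the case $R\ge2$.

**Step 3: The rate $n^{-1/2}$.** Let $R<2$, so that $\theta_2>1/2$. Take $\mu=(1,0)$ and $\nu=(q,1-q)$, with $q\in\{\frac12,\frac12+\frac1{4\sqrt n}\}$. The two values of $\eta=q^{\theta_2}$ differ by at least $1/(8\sqrt n)$. The KL divergence from the second sample law to the first is at most $1/4$. By Pinsker's inequality, their overlap is at least $1-8^{-1/2}$. The average risk is therefore at least
$$\frac{1-8^{-1/2}}{16\sqrt n}\ge\frac1{25\sqrt n}.\qquad∎$$

### B.4 Proofs of §3.2

Here $n'=n$. We take $T_1W(x)=\eta(x)^{-1}\int Wh\,d\nu$, set to $0$ where $\eta\in\{0,\infty\}$, and define $T_2$ likewise.

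Let $|w|\le1$. System (1) is a fixed point equation for a sup-norm contraction with factor $\max_i\tau_i$. It has a unique bounded solution, and $|f|,|g|\le\max_i\rho_i$. The function $W=w-f-g$ then satisfies
$$|W|\le2R,\qquad f=\rho_1T_1W,\qquad g=\rho_2T_2W.$$
Define $U_n=\langle Wh\rangle+\langle f\eta\rangle+\langle g\xi\rangle$. Its mean is exactly $\int w\,d\pi$.

**Lemma B.4 (Linearization).** $\ \mathbb E\big|\int w\,d\hat\pi_n-U_n\big|\le72R^3\,\Gamma_n$.

*Proof.* Rows with $\eta_i=0$ have $k_{ij}=h_{ij}=\hat h_{ij}=0$ for all $j$, so they contribute nothing. We omit them from the sums, along with the analogous columns. Put
$$u_i=\rho_1\log(\hat\eta_i/\eta_i),\qquad v_j=\rho_2\log(\hat\xi_j/\xi_j),$$
where the value $-\infty$ is allowed. Let $s_i,t_j$ be these numbers clipped to $[-1,1]$. Where $k_{ij}>0$, both $u_i$ and $v_j$ are finite and $\hat h_{ij}=h_{ij}e^{-u_i-v_j}$.

**Step 1: Scalar inequalities.** Dropping indices, we claim
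$$s^2\max(\eta,\hat\eta)\le R\,s(\hat\eta-\eta),\tag{11}$$
$$|\rho_1(\hat\eta-\eta)-\eta s|\le R\,s(\hat\eta-\eta),\tag{12}$$
$$|\hat h-h+h(s+t)|\le(3h+\hat h)(s^2+t^2),\tag{13}$$
together with the column versions of (11) and (12).

For (11), note that $s$ and $\hat\eta-\eta$ have the same sign, and
$$\frac{|\hat\eta-\eta|}{\max(\eta,\hat\eta)}=1-e^{-|u|/\rho_1}\ge\frac{|s|}{\rho_1+|s|}\ge\frac{|s|}R.$$

For (12) with $|u|\le1$, use $0\le e^z-1-z\le z(e^z-1)$ at $z=u/\rho_1$. If $|u|>1$, then $|s|=1$ and the terms $\rho_1(\hat\eta-\eta)$ and $\eta s$ have the same sign. Each has modulus at most $R|\hat\eta-\eta|$, the second by (11).

For (13) with $|u|,|v|\le1$, Taylor's formula bounds the left side by $\frac12(s+t)^2\max(h,\hat h)$. Otherwise $s^2+t^2\ge1$, and the left side is at most $3h+\hat h$.

**Step 2: An energy bound.** Let
$$Q=\langle s(\hat\eta-\eta)\rangle+\langle t(\hat\xi-\xi)\rangle\ge0.$$
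For bounded $H$, let $r_i^H=\frac1n\sum_jH_{ij}h_{ij}-\eta_i\,T_1H(X_i)$, and define $r_j'^H$ symmetrically. Put $B(H)=\langle|s\,r^H|\rangle+\langle|t\,r'^H|\rangle$. By (8),
$$Q=\langle(s+t)(\hat h-h)\rangle+\langle sr\rangle+\langle tr'\rangle.$$
Clipping is odd and nondecreasing, so $s+t$ vanishes or has the sign of $u+v$. The first term is therefore nonpositive. Hence $Q\le B(1)$, and in particular $\mathbb EQ\le\Delta_n<\infty$.

Write $\Gamma_n=\Gamma^{(1)}+\Gamma^{(2)}$ for the two terms in its definition. Split $r^H=r^{\rm lo}+r^{\rm hi}$, where the two parts correspond to $H1_{h\le n\eta}$ and $H1_{h>n\eta}$. Given $X_i$, each part is an average of $n$ centered i.i.d. terms. For $|H|\le1$, this gives
$$\mathbb E\big\langle(r^{\rm lo})^2/\eta\big\rangle\le\int_{h\le n\eta}\frac h{n\eta}\,d\pi\le\Gamma^{(1)},\qquad\mathbb E\langle|r^{\rm hi}|\rangle\le2\pi(h>n\eta)\le2\Gamma^{(1)}.$$
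The same holds for the columns. By (11), $\langle\eta s^2\rangle+\langle\xi t^2\rangle\le RQ$. Cauchy–Schwarz and $|s|,|t|\le1$ now yield
$$\mathbb EB(H)\le\|H\|_\infty\big(\sqrt{R\,\Gamma_n\,\mathbb EQ}+2\Gamma_n\big).$$
Take $H=1$ and solve the resulting quadratic inequality for $\sqrt{\mathbb EQ}$. We obtain
$$\mathbb EQ\le4R\,\Gamma_n,\qquad\mathbb EB(H)\le4R\,\Gamma_n\|H\|_\infty.\tag{14}$$

**Step 3: Cancellation of the first-order terms.** We have $\int w\,d\hat\pi_n=\langle W\hat h\rangle+\langle f\hat\eta\rangle+\langle g\hat\xi\rangle$. Therefore
$$\begin{aligned}\int w\,d\hat\pi_n-U_n={}&\big\langle W\,(\hat h-h+h(s+t))\big\rangle-\langle s\,r^W\rangle-\langle t\,r'^W\rangle\\&+\big\langle T_1W\,(\rho_1(\hat\eta-\eta)-\eta s)\big\rangle+\big\langle T_2W\,(\rho_2(\hat\xi-\xi)-\xi t)\big\rangle.\end{aligned}$$
The row averages of $3h+\hat h$ are $3\eta+3r+\hat\eta$, and similarly for the columns. By (13) and (11), the first term has modulus at most $\|W\|_\infty(4RQ+3B(1))$. The next two together have modulus at most $B(W)$. By (12), the second line has modulus at most $\|W\|_\infty RQ$.

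By (14), the expected total is at most $2R\,(20R^2+16R)\,\Gamma_n\le72R^3\Gamma_n$. ∎

**Proof of Theorem 3.4.** Since $\mathbb EU_n=\int w\,d\pi$, Lemma B.4 gives $\|\bar\pi_n-\pi\|\le72R^3\Gamma_n$. Passing to a marginal does not increase the norm. Since $\min\{1,z\}\le z^{1/R}$, Lemma B.2 gives $\Gamma_n\le2n^{-1/R}$.

For the lower bound, use the diagonal model with $\mu=\nu$ uniform on $2n$ sites. The population mass is $m=(2n)^{-1/R}$. The empirical mass is $\hat m=\sum_l\hat p_l^{\theta_1}\hat q_l^{\theta_2}$, where $\hat p,\hat q$ are the empirical frequencies. By Hölder's inequality,
$$\mathbb E\hat p_l^{\theta_1}\le p_l^{\theta_1}\,\mathbb P(\hat p_l>0)^{1-\theta_1}\le p_l^{\theta_1}2^{\theta_1-1},$$
and likewise for $\hat q_l$. By independence, $\mathbb E\hat m\le2^{1/R-1}m$. Hence
$$\|\bar\eta_n-\eta\|_{L^1(\mu)}\ge m-\mathbb E\hat m\ge\big(2^{-1/R}-\tfrac12\big)n^{-1/R}.$$
Only finitely many empirical measures can occur, so Step 1 of B.3 transfers this bound to $\mathcal C$. ∎

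**Proof of Theorem 3.5.**

**Step 1: The case $R\le2$.** For each $z\ge0$, the quantity $\sqrt n\min\{1,z/n\}$ tends to $0$ and is at most $\sqrt z\le1+z^{1/R}$. Lemma B.2 and dominated convergence give $\sqrt n\,\Gamma_n\to0$. By Lemma B.4, it suffices to treat $U_n$.

Lemma B.2 also gives $h\in L^2$. So the degenerate part $\int Wh\,d((\mu_n-\mu)\otimes(\nu_n-\nu))$ has $L^2$ norm $O(1/n)$. Since $T_1W+f=f/\tau_1$ and $T_2W+g=g/\tau_2$, the rest of $U_n-\mathbb EU_n$ is
$$\tau_1^{-1}\int\eta f\,d(\mu_n-\mu)+\tau_2^{-1}\int\xi g\,d(\nu_n-\nu).$$
The classical central limit theorem applies to these two independent terms.

**Step 2: The case $R>2$.** Use the diagonal model on $\{1,2,\dots\}$ with $p_l=q_l\propto l^{-\zeta}$. Choose $\zeta>1$ so close to $1$ that
$$\gamma:=\zeta(1+1/R)-1<\min\{1/2,\,2/R\}.$$
Put $\delta_l=\hat p_l/p_l-1$ and $\delta_l'=\hat q_l/p_l-1$. At sites visited by some sample, use $(1+\delta)^\theta\le1+\theta\delta$ in (10). At the other sites, $\delta_l=\delta_l'=-1$ and the empirical mass is zero. At most $2n$ sites are visited, so
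$$\hat m\le\sum_lp_l^{1+1/R}(1+\theta_1\delta_l)(1+\theta_2\delta_l')-(1-\theta_1)(1-\theta_2)\sum_{l>2n}p_l^{1+1/R}.$$
The subtracted term has exact order $n^{-\gamma}$.

Expand the first sum. Its constant term is $m$. Its linear terms are centered averages of bounded variables, hence $O_{\mathbb P}(n^{-1/2})$. Its bilinear term is $\theta_1\theta_2\int h\,d((\mu_n-\mu)\otimes(\nu_n-\nu))$. As an operator acting on $h$, this integral has norm at most $4$ on $L^1$ and at most $1/n$ on $L^2$. By Riesz–Thorin and Lemma B.2, it is $O_{\mathbb P}(n^{-2/R})$. The subtracted term dominates, so $\sqrt n(\hat m-m)\to-\infty$ in probability. ∎

### B.5 Proofs of §3.3

For probability measures $P$ and $\beta$, we have $\mathrm{KL}^\otimes(mP|\beta)=2m^2\mathrm{KL}(P|\beta)+\phi(m^2)$. Therefore
$$F(mP)=2m^2G(P)+\varepsilon R\,\phi(m^2),\qquad G(P):=\tfrac12\int D\,dP^{\otimes2}+\varepsilon S(P).\tag{15}$$

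**Proof of Proposition 3.6.** Since $F(\pi)\le F(0)<\infty$, both marginal divergences are finite. This gives absolute continuity. Let $\gamma=mP$ range over the couplings of $\tilde\mu$ and $\tilde\nu$, so that $m$, $P_1$ and $P_2$ are fixed. By the chain rule for relative entropy,
$$S(P)=\mathrm{KL}(P|P_1\otimes P_2)+\text{const}=m^{-1}\mathrm{KL}(\gamma|\tilde\mu\otimes\tilde\nu)+\text{const},$$
with finite constants. By (15), $F$ differs from the stated objective by a constant on this set. The set contains $\pi$, which minimizes $F$ globally. ∎

**Proof of Theorem 3.7.**

**Step 1: Linearization.** The functional $G$ is weakly lower semicontinuous on a compact set, and it is finite at $\mu\otimes\nu$. By (15), $\mathcal S$ is nonempty. It consists of the measures $mP$ where $P$ minimizes $G$ and $m=\exp(-\min G/(\varepsilon R))$.

For any probability measure $P$, define the continuous function
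$$c_P(z)=\int D(z,z')\,dP(z')-\tfrac12\int D\,dP^{\otimes2}.$$
Let $P$ minimize $G$. Compare it with $P+t(P'-P)$, use the convexity of $S$, and let $t\downarrow0$. This shows that $P$ minimizes $P'\mapsto\int c_P\,dP'+\varepsilon S(P')$, with value $G(P)$. By (2), $mP$ solves (ULEOT) for the cost $c_P$. The same holds for the empirical problems.

For any continuous cost, (9) and its column analogue show that $\eta,\xi,h$ have continuous positive versions, which satisfy (3) and (9) everywhere. We use these versions.

**Step 2: Uniform convergence along subsequences.** Work on the almost sure event that $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly. Let $\hat P_n$ be the normalization of $\hat\pi_n$. Every subsequence has a further subsequence along which $\hat P_n$ converges weakly to some $P$. Along it, $c_{\hat P_n}\to c_P$ uniformly, by equicontinuity.

Let $\pi$, with densities $h,\eta,\xi$, solve the population problem (ULEOT) for the cost $c_P$. By (9), equicontinuity and Step 1, we have, uniformly in $i$,
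$$\eta_i^{1+\rho_1}=e^{o(1)}\,\frac1n\sum_jk_{ij}\xi_j^{-\rho_2},\qquad\hat\eta_i^{1+\rho_1}=e^{o(1)}\,\frac1n\sum_jk_{ij}\hat\xi_j^{-\rho_2}.$$
With $u,v$ as in Lemma B.4, it follows that $\|u\|_\infty\le\tau_1\|v\|_\infty+o(1)$. Symmetrically, $\|v\|_\infty\le\tau_2\|u\|_\infty+o(1)$. Since $\tau_1\tau_2<1$, both norms tend to $0$. Thus $\hat\eta-\eta$, $\hat\xi-\xi$ and $\hat h-h$ tend to $0$ uniformly over the sample.

**Step 3: The limit is optimal.** Let $F_n$ be the empirical objective. Step 2 and continuity give $F_n(\hat\pi_n)\to F(\pi)$. Take any $\pi^*\in\mathcal S$, with continuous density $h^*$. Then
$$F_n(\hat\pi_n)\le F_n\big(h^*\cdot(\mu_n\otimes\nu_n)\big)\to F(\pi^*).$$
Hence $\pi\in\mathcal S$. Since the initial subsequence was arbitrary, the convergence statement follows.

**Step 4: An instance without a limit.** Let $\mu$ be uniform on $\{0,L\}$, let $\mathcal Y=\{0\}$, and use squared Euclidean costs. Then $D=L^41_{x\ne x'}$. Let $p$ and $q$ be the masses that $P$ and the source measure give to the site $X_1$. With $\mathrm{kl}$ the binary relative entropy, $G$ becomes
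$$G_q(p)=L^4p(1-p)+(\varepsilon+\lambda_1)\,\mathrm{kl}(p|q).$$
Choose $L^4>2(\varepsilon+\lambda_1)$. Then $G_{1/2}''(1/2)<0$, so all population minimizers satisfy $|p-\frac12|\ge\delta$ for some $\delta>0$. By the first part of the theorem, the empirical solutions satisfy $\hat m_n\to m>0$ and $\liminf|\hat p_n-\frac12|\ge\delta$.

Moreover,
$$G_q(p)-G_q(1-p)=(\varepsilon+\lambda_1)(1-2p)\log\frac q{1-q}.$$
So $\hat p_n\ge\frac12$ when the empirical frequency $q_n$ exceeds $\frac12$, and $\hat p_n\le\frac12$ when $q_n<\frac12$. Almost surely both cases occur infinitely often, by recurrence of the simple random walk. Since $na_1=\hat m_n\hat p_n/q_n$ and $q_n\to\frac12$,
$$\limsup_n na_1-\liminf_n na_1\ge4m\delta>0.\qquad∎$$
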